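# One Optimal Gain of a Two-Dimensional Markovian Jump Linear System with $N$ Modes Can Require $N^{1-o(1)}$ Simulated Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether simulation can give the optimal control of a discrete-time Markovian jump linear system at one mode much more cheaply than at all modes. In the worst case it cannot. For every large $N$ we construct systems with $N$ modes, a two-dimensional state, one input, identity weights and a Riccati solution of norm $N^{O(1/\log\log N)}$. Any algorithm that finds, with probability $2/3$ on each of them, a first control within a constant factor of optimal at one prescribed mode needs $N^{1-o(1)}$ simulated transitions. On these systems $O(N\log N)$ transitions identify the whole chain. Suppose instead that $N$ is unrestricted, the state weights are at least $I$ and the Riccati solution is at most $\kappa I$. Then the construction gives the lower bound $\kappa^{\Omega(\log\kappa)}$ in dimension two. Here both the dimension and the order of the exponent are best possible.

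*Key words:* jump systems, optimal control, Monte Carlo simulations, coupled Riccati equations, lower bounds.

## 1 Introduction

Consider the Markovian jump linear system (MJLS)

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(k)\in\mathbb R^n, \tag{1}$$

where $\theta(k)$ is a Markov chain on $N$ modes with transition matrix $\mathcal P=(p_{ij})$. The controller observes $x(k)$ and $\theta(k)$ and minimizes

$$E\sum_{k\ge0}\big(x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big). \tag{2}$$

With $S_i=\sum_jp_{ij}P_j$, the optimal cost matrices solve the coupled algebraic Riccati equations (CARE)

$$P_i=Q_i+A_i'S_iA_i-A_i'S_iB_i(R_i+B_i'S_iB_i)^{-1}B_i'S_iA_i, \tag{3}$$

and the optimal gains are

$$F_i=-(R_i+B_i'S_iB_i)^{-1}B_i'S_iA_i. \tag{4}$$

Costa and Aya [3] compute (4) by policy iteration when $\mathcal P$ is unknown but can be simulated. Each gain is evaluated by a $TD(\lambda)$ recursion, which they prove convergent under a fourth moment condition. One use they propose is for chains with many modes of which only a few are of interest. Their recursion, however, updates every mode. The goal of this paper is to determine how much any method can save when a single mode matters.

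The learning methods for MJLS in [6], [9] also treat all modes. For Markovian decision processes, sparse sampling [12] has a cost independent of the number of states and exponential in the horizon. The lower bound in [12] hides a reward at the end of one sequence of actions. That argument does not carry over to MJLS, where the controller cannot steer the chain and the cost is convex. Smoothness and multilevel sampling improve the dependence on the accuracy in related problems [2], [7], and [13] treats linear quadratic control as a nested expectation.

The closest lower bound we know is due to Zhan, Kimmel and Hassidim [15]. For NAND trees of depth $h$ with $k$ faults, $k$ polylogarithmic in $h$, they show that $\Omega((\log(h/k))^k)$ classical queries are needed. Jeffery and Kimmel [10] relate these trees to series–parallel networks with resistance $O(2^k)$. If $\kappa$ bounds both depth and resistance, this lower bound has the form $\kappa^{\Omega(\log\log\kappa)}$. It is subpolynomial in the size of the tree.

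From [15] we take the idea of hiding a bit in the parity of the levels at which a tree varies, and of iterating this device. Two ingredients are new. First, the variation is spread over a random walk, so that bisection cannot locate it. Each layer then costs a power of its depth rather than a logarithm. Second, subtrees are shared between many parents, and we show that the bound survives far beyond the $\sqrt N$ calls at which an algorithm starts to detect the sharing. The result is a nearly linear bound in $N$ for a fixed plant in the plane.

Section 2 gives the notation and two lemmas. Section 3 presents the construction and the main result, Theorem 1, followed by complementary upper bounds. Section 4 contains the proofs, Section 5 a small example, and Section 6 final comments.

## 2 Notation and Preliminary Results

All matrices are real, $'$ denotes transpose, and $\|\cdot\|$ is the Euclidean norm or its induced norm. We write $\log$ for the logarithm to base 2 and $\oplus$ for addition modulo 2.

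**Definition 1** *For $\kappa\ge2$, $\mathcal M(n,\kappa)$ is the class of systems (1), (2), with any number of modes and inputs, such that $Q_i\ge I$, $R_i>0$, and (3) has a solution with $0\le P_i\le\kappa I$ for all $i$.*

We use the following standard facts. A mean square stabilizable system has a positive semi-definite solution of (3) ([4]; see Lemma 4 of [3]). When $Q_i\ge I$, every control of finite cost has $E\|x(k)\|^2\to0$. Summing the Bellman relation along trajectories then shows that this solution is unique and gives the optimal cost. It also shows that $X\le P$ whenever $X\ge0$ is at most the right side of (3) evaluated at $X$.

In $\mathcal M(n,\kappa)$ we have $I\le S_i\le\kappa I$, and (3) reads

$$P_i=Q_i+A_i'(S_i^{-1}+U_i)^{-1}A_i,\qquad U_i:=B_iR_i^{-1}B_i'. \tag{5}$$

The least cost attainable from $(i,x)$ after a first control $u$ is

$$\Psi_i(x,u):=x'Q_ix+u'R_iu+(A_ix+B_iu)'S_i(A_ix+B_iu).$$

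We call $u$ *$\gamma$-optimal* at $(i,x)$ if $\Psi_i(x,u)\le\gamma\,x'P_ix$.

**Definition 2** *An algorithm knows $\kappa$ and all $A_i,B_i,Q_i,R_i$. In one call it names any mode $i$ and receives an independent sample from row $i$ of $\mathcal P$. It may be adaptive and randomized, and only calls are counted.*

The next two lemmas, proved in Section 4, serve the upper bounds. The first is the usual second order property of policy improvement (cf. [8]).

**Lemma 1** *In $\mathcal M(n,\kappa)$, let $\hat S$ be symmetric with $\|\hat S-S_i\|\le\beta\le1/2$, and let $\hat F$ be (4) with $\hat S$ in place of $S_i$. Then $0\le\Psi_i(x,\hat Fx)-x'P_ix\le4\kappa\beta^2$ for $\|x\|=1$.*

For $t>0$, the *relaxed system* has an extra input $\tilde u(k)$ added to the right side of (1), at cost $t\|\tilde u(k)\|^2$. This replaces $U_i$ by $U_i+I/t$. Denote its solution by $P^t,S^t$. Since $P^t\le P$, it remains in $\mathcal M(n,\kappa)$.

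**Lemma 2** *In $\mathcal M(n,\kappa)$ the following hold.*

*a) $\|S_i^t-S_i\|\le\kappa^3/t$.*

*b) The known matrix $\bar P_i^t:=Q_i+A_i'(I+U_i+I/t)^{-1}A_i$ satisfies $\bar P^t_i\le P_i^t\le(1+t)\bar P_i^t$.*

*c) For an integer $m\ge1$, put $t_j=t(1-2^{-13}(1+j/m))$, $0\le j\le m$. There are weights $c_j$, depending only on $m$, such that $\sum_j|c_j|\le8^m$ and $\|S_i^t-\sum_jc_jS_i^{t_j}\|\le\kappa2^{-9m}$.*

## 3 Lower Bound for a Single Gain

Fix integers $d\ge16$ and $M\ge256$, and set

$$\begin{aligned}&l=\lceil\log d\rceil,\quad L=2^l,\quad\delta=\frac1{M+1},\quad T=(12l/\delta)^2,\quad h=2T+2l,\\&s=2^h,\quad G=2^{8d},\quad H=d(h+1),\quad\Lambda=3H,\quad W=2^{11}M^ds^5.\end{aligned}\tag{6}$$

**The plant.** Take $n=2$, $Q_i=I$ and $R_i=1$. There is an absorbing mode $\omega_0$ with $A=0$ and $B=0$, which every path reaches in bounded time. Every other mode has a sign $\sigma_i=\pm1$ and is either *arithmetic* or *harmonic*:

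$$A_i=\begin{bmatrix}1&\sigma_i\\0&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\0\end{bmatrix}\text{ (arithmetic)},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix}\text{ (harmonic)}.$$

A harmonic mode has two equally likely successors of opposite signs. Backward induction gives $P_i=I+v_i(1,\sigma_i)'(1,\sigma_i)$, where $v_{\omega_0}=0$ and

$$v_i=\begin{cases}1+\sum_jp_{ij}v_j&\text{(arithmetic)},\\[2pt]1+\min_u\{2u^2+\tfrac12v_+(1+u)^2+\tfrac12v_-(1-u)^2\}&\text{(harmonic)}.\end{cases}\tag{7}$$

Here $v_\pm$ belong to the two successors. Without the term $2u^2$, the minimum is the harmonic mean of $v_+$ and $v_-$, attained at some $|u|\le1$.

**Cells.** A *cell* is a complete binary tree of modes of depth $h$, indexed by words over $\{+1,-1\}$. The sign of a vertex is its last letter, and the top has sign $+1$. Each inner vertex moves to its two children with equal probabilities. The harmonic vertices are those of depths $1,3,\dots,2T-1$ and $2T+l,\dots,h-1$.

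The $s$ leaves are called *ports*, the vertices of depth $2T$ *blocks*, and those of depth $2T+l$ *rows*. Thus a block has $L$ rows of $L$ ports each.

We define two laws $\mu_0,\mu_1$ for a pattern $z\in\{0,1\}^s$ on the ports. Give each vertex $w$ of even depth less than $2T$ an independent uniform sign $\xi_w$. Set $y=0$ at the top and, for $a,a'=\pm1$,

$$y_{waa'}=y_w+\delta\xi_wa\ \text{ under }\mu_1,\qquad y_{waa'}=y_w+\delta\xi_wa'\ \text{ under }\mu_0. \tag{8}$$

Given the signs, the bits $z_j$ are independent. Below block $w$ they equal 1 with probability $\psi(y_w)$, where $\psi(y)=2^y/(1+2^y)$. So the walk $y$ moves at arithmetic vertices under $\mu_1$ and at harmonic vertices under $\mu_0$.

**The chain.** There are layers $0,\dots,d$, each containing $W$ *pairs* of cells. The two cells of a pair have *names* 0 and 1. In layer 0, a cell is a single arithmetic mode of sign $+1$. There are also arithmetic modes $\omega_j$ of sign $+1$, for $1\le j<\Lambda G$. Mode $\omega_j$ moves to $\omega_{j-1}$, so $v_{\omega_j}=j$.

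The remaining transitions are drawn at random, once and for all.

i) Each pair $\pi$ receives an independent uniform *key* $K_\pi\in\{0,1\}$. Its cell named $c$ has *type* $c\oplus K_\pi$. (This masking is the one used in garbled circuits [1].)

ii) For each pair in a layer $m\ge1$ and each type $b$, independently, draw $z\sim\mu_b$ and $s$ independent uniform pairs $\pi_1,\dots,\pi_s$ of layer $m-1$. Port $j$ of the cell of type $b$ moves to the top of the cell of type $z_j$ in $\pi_j$.

iii) A cell of type $b$ in layer 0 moves to $\omega_{\Lambda G^b-1}$.

Finally, fix a pair $\pi_*$ in layer $d$. The mode of interest $o$ is harmonic with sign $+1$. One of its successors is the top of the cell named 0 in $\pi_*$. The other is an arithmetic *reference mode* of sign $-1$, which moves to $\omega_{\Lambda\sqrt G-1}$.

Modes are numbered using names, not types, so only $\mathcal P$ depends on the draw. We can now state the main result.

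**Theorem 1** *Every realization has at most $2^{7h}M^d$ modes and lies in $\mathcal M(2,\,9H2^{8d})$. Let $x_0=(1,0)'$. No algorithm making at most $M^d/8$ calls can perform any one of the following tasks with probability at least $2/3$ on every realization:*

*a) find a $2^{d-8}$-optimal control at $(o,x_0)$;*

*b) estimate $S_o$ with error at most 1;*

*c) estimate the optimal cost $x_0'P_ox_0$ within a factor 2.*

*This remains true if each call returns the entire row of $\mathcal P$.*

**Corollary 1** *Consider the task of finding a 2-optimal control at a given mode and state, with probability $2/3$, for two-dimensional single-input systems.*

*a) For all large $N$, on systems with $N$ modes in $\mathcal M(2,N^{33/\log\log N})$, it needs at least $N2^{-(\log N)^{2/3}}$ calls in the worst case.*

*b) For all large $\kappa$, on $\mathcal M(2,\kappa)$ with $N$ unrestricted, it needs at least $\kappa^{(\log\kappa)/75}$ calls in the worst case.*

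**Remark 1** *All $p_{ij}$ in the construction lie in $\{0,\frac12,1\}$. Hence $\lceil\log N\rceil+3$ calls per mode recover $\mathcal P$, and so every gain, with probability at least $3/4$. Also, under any gain the state vanishes after a bounded time. The second and fourth moment operators of [3] are therefore nilpotent, and the convergence theorem of [3] applies to every gain and every $\lambda\in[0,1)$.*

The next result shows that dimension two is the first in which this happens, and that the exponent in Corollary 1b) has the right order.

**Theorem 2** *There is an absolute constant $C$ with the following property. In $\mathcal M(n,\kappa)$, for $0<\varepsilon\le1$, any one $S_i$ can be estimated within $\varepsilon$, with probability at least $2/3$, using at most*

*a) $C\kappa^{12}\varepsilon^{-5}$ calls if $n=1$;*

*b) $\exp(C\ln^2(\kappa/\varepsilon))$ calls if $n\le\kappa$.*

By Lemma 1, taking $\varepsilon=1/(2\sqrt\kappa)$ gives a 2-optimal control.

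## 4 Proofs

We begin with the two lemmas.

**Proof of Lemma 1.** Drop the index $i$. Put $y=(A+BF)x$ and $\Delta=(\hat F-F)x$. The excess cost is $e^2=\Delta'(R+B'SB)\Delta$, and the optimality conditions give

$$(R+B'\hat SB)\Delta=-B'(\hat S-S)y.$$

We have $\hat S\ge S/2$, $\|B\Delta\|\le e$ and $\|y\|^2\le x'Px\le\kappa$. Multiplying by $\Delta'$ gives $e^2/2\le\beta e\sqrt\kappa$. ■

**Proof of Lemma 2.** a) We may assume $t>\kappa^2$. Put $c=1-\kappa^2/t$ and $\tilde c=(1/c+\kappa/t)^{-1}\in[c-\kappa/t,c]$. Since $I\le\kappa S_i^{-1}$,

$$(cS_i)^{-1}+U_i+I/t\le\tilde c^{-1}(S_i^{-1}+U_i).$$

The relaxed right side of (5) at $cP$ is therefore at least

$$\tilde cP_i+(1-\tilde c)Q_i\ge\big(c-\kappa/t+(1-c)/\kappa\big)P_i=cP_i.$$

Hence $cP\le P^t\le P$, which gives a).

b) This follows from $0\le(S_i^t)^{-1}\le I$ and $I+U_i+I/t\le(1+t)(U_i+I/t)$.

c) Fix an initial mode and a unit initial state. Adapted triples $(x,u,\tilde u)$ of finite relaxed cost form a Hilbert space, with that cost as squared norm. The feasible triples form a closed affine subspace $\zeta+\mathbb V$, with $\zeta\perp\mathbb V$ and $\|\zeta\|^2\le\kappa$.

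Let $\Pi$ project onto $\mathbb V$, and let $J$ project onto the component $\tilde u$. For $|\tau|<1$, the optimal cost with parameter $t(1+\tau)$ is

$$\|\zeta\|^2+\tau\langle\zeta,J\zeta\rangle-\tau^2\langle\Pi J\zeta,(I+\tau\Pi J\Pi)^{-1}\Pi J\zeta\rangle.$$

This is a power series in $\tau$ with coefficients bounded by $\kappa$. For $|\tau|\le2^{-12}$, its remainder after degree $m$ is at most $\kappa2^{-12m}$.

The Lagrange weights that extrapolate from the points $t_j$ to $t$ are $c_j=\prod_{a\ne j}(m+a)/(a-j)$, with $0\le a\le m$. They satisfy $|c_j|\le\binom{2m}m\binom mj$, so $\sum_j|c_j|\le8^m$. The extrapolation error is thus at most $\kappa2^{-9m}$ for every $P^t_i$, and hence for every $S_i^t$. ■

Theorem 1 rests on three propositions. Define an ideal value $r\in[1,G]$ on the cells as follows. A cell of type $b$ in layer 0 has $r=G^b$. A port has the value of its successor. An inner vertex has the arithmetic or harmonic mean of its children, according to its kind.

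By (7), each step adds between 0 and $3=\Lambda/H$ to the corresponding mean of the $v_j$. There are at most $H$ steps, and $(1+1/H)^H<3$. Hence

$$\Lambda r\le v\le3\Lambda r. \tag{9}$$

**Proposition 1** *Condition on the keys. At the top of a cell in layer $m$, $E\,r\le8^m$ if its type is 0, and $E(G/r)\le8^m$ if its type is 1.*

**Proof.** The case $m=0$ is clear. Assume the claim for layer $m-1$ and put $\rho=8^{m-1}$. The draws in a cell are independent of the lower layers. So, given those draws, a port has $E\,r\le\rho$ if $z_j=0$, and $E(G/r)\le\rho$ if $z_j=1$.

Consider a block with $y\le-3l$. Each of its bits is 1 with probability at most $L^{-3}$. There are three cases.

- If all bits are 0, the value of the block is at most the average over its ports.
- If some bit is 1 but every row contains a 0, each row has value at most $L$ times that of such a port. This has probability at most $1/L$.
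- Otherwise we use $r\le G$. This has probability at most $L^{1-3L}\le1/G$.

Given the signs, the block therefore has $E\,r\le2\rho+1\le3\rho$.

For a block with $y\ge3l$ we consider $G/r$, which exchanges the two kinds of mean. If all bits are 1, $G/r$ is at most its average over the ports. If some row consists of ones, $G/r$ is at most $L$ times its average over that row. No such row exists with probability at most $L^{-2L}\le1/G$. So again $E(G/r)\le3\rho$.

Now take a cell of type 0. Let $f=1\{y\le-3l\}$ on the blocks, and extend $f$ upward by averaging over children. At even depths, $f_w$ is the probability that a simple random walk with step $\delta$, started at $y_w$, is at or below $-3l$ after the remaining steps. It thus depends only on $y_w$ and the depth. By (8), the two children of an arithmetic vertex have the same $f$. Consequently, at every vertex above the blocks,

$$f_w^2r_w\le\tfrac12\big(f_{w+}^2r_{w+}+f_{w-}^2r_{w-}\big).$$

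This is an equality at arithmetic vertices and the Cauchy–Schwarz inequality at harmonic ones.

After $T$ steps the walk has at most $3l/\delta$ possible values in $(-3l,3l)$, each of probability at most $T^{-1/2}$. By symmetry, $f_{\rm top}\ge3/8$. Iterating the last display gives $E\,r_{\rm top}\le3\rho/f_{\rm top}\le8\rho$.

For type 1, use $G/r$ and $f=1\{y\ge3l\}$. The two children of a harmonic vertex now have the same $f$, and the argument is identical. ■

For a nonzero function $\varphi:\{0,1\}\to[0,\infty)$, define its *bias*

$$\alpha(\varphi):=|\varphi(1)-\varphi(0)|/\max\varphi\ \le\ \min\{1,\,|\ln(\varphi(1)/\varphi(0))|\}.$$

**Proposition 2** *Let $\varphi_1,\dots,\varphi_s$ have biases $\alpha_j$, and put $Z_b=\sum_z\mu_b(z)\prod_j\varphi_j(z_j)$. Then $Z_0,Z_1>0$ and*

$$|\ln(Z_1/Z_0)|\le\delta^2\Big(\big(\textstyle\sum_j\alpha_j\big)^2-\sum_j\alpha_j^2\Big).$$

**Proof.** For $w$ of even depth at most $2T$, let $\alpha_w$ be the sum of the biases below $w$. Let $g_w^b(y)$ be the logarithm of the expectation of $\prod_{j\text{ below }w}\varphi_j(z_j)$ when the rule for $\mu_b$ is started from $y_w=y$.

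At a block, both functions equal $\sum_j\ln\big(\psi(y)\varphi_j(1)+(1-\psi(y))\varphi_j(0)\big)$. The derivative of $\psi$ is at most $\psi(1-\psi)$, and the argument of the $j$th logarithm is at least $\psi(1-\psi)\max\varphi_j$. So this function is $\alpha_w$-Lipschitz.

Above the blocks, $g_w^b=\Phi_b\big((g^b_{waa'})_{a,a'}\big)$, where

$$\Phi_1(g)(y)=\ln E_\xi\exp\sum_{a,a'}g_{aa'}(y+\delta\xi a),$$

and $\Phi_0$ has $\delta\xi a'$ in place of $\delta\xi a$. By induction every $g_w^b$ is $\alpha_w$-Lipschitz.

We compare $\Phi_1$ and $\Phi_0$ on the same functions $g_{aa'}=g^1_{waa'}$. Fix $y$ and write $g_{aa'}(y\pm\delta)=c_{aa'}\pm e_{aa'}$, so that $|e_{aa'}|\le\delta\alpha_{waa'}$. With $X=e_{++}-e_{--}$ and $Y=e_{+-}-e_{-+}$,

$$\Phi_1(g)(y)-\Phi_0(g)(y)=\ln\cosh(X+Y)-\ln\cosh(X-Y).$$

The function $x\mapsto\ln\cosh\sqrt x$ is $\frac12$-Lipschitz. The difference is therefore bounded in modulus by

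$$2|XY|\le\delta^2\Big(\alpha_w^2-\sum_{a,a'}\alpha_{waa'}^2\Big).$$

Replacing $g^1$ by $g^0$ inside $\Phi_0$ changes it by at most $\sum_{a,a'}\|g^1_{waa'}-g^0_{waa'}\|_\infty$. Summing over the tree, the bounds telescope to $\delta^2(\alpha_{\rm top}^2-\sum_{\rm blocks}\alpha_w^2)$. Since $\sum_{\rm blocks}\alpha_w^2\ge\sum_j\alpha_j^2$, the result follows at $y=0$. ■

Only cross terms appear in Proposition 2, so one fully known port says nothing about the type of its cell. This is what allows cells to be shared.

**Proposition 3** *On the random system, an algorithm that reads at most $q=M^d/8$ rows of $\mathcal P$ guesses $K_{\pi_*}$ with probability at most $37/64$.*

**Proof.** We give the algorithm more information. Naming any mode of a pair *opens* that pair. In layer 0 this reveals its key. In higher layers it reveals the $2s$ ports one at a time, showing for each its target pair and the name of its target cell. All other rows are known in advance. We may assume that the algorithm is deterministic and opens at most $q$ pairs.

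*Step 1: the exploration tree.* A pair is *seen* if it is $\pi_*$, has been opened, or is the target of a revealed port. At most $4qs$ pairs are ever seen. A port is *fresh* if its target was unseen when the port was revealed, and that target is then its *child*.

Following fresh ports from $\pi_*$ gives a tree. Each revealed port of a pair in this tree has an *address*, the sequence of port numbers leading to it. The address is determined before the target of the port is revealed.

At the end of the run, call a port *spoiled* if it is not fresh or if a later port has the same target. Working upward, call a port of the tree *exposed* if it is spoiled or if its child has at least two exposed ports. The transcript is *bad* if $\pi_*$ has at least two exposed ports.

*Step 2: bad transcripts are rare.* We count witness trees, as in load balancing [14]. In a bad transcript, choose two exposed ports of $\pi_*$. For each chosen port that is not spoiled, choose two exposed ports of its child, and continue. This ends with a set $\mathcal A$ of $\nu\ge2$ addresses, all spoiled.

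There are at most $4^{\nu-1}$ binary shapes, and at most $2s^2$ choices at each of the $\nu-1$ branchings. So there are at most $(8s^2)^{\nu-1}$ candidates for $\mathcal A$.

Fix one candidate. Say that revealing a port is an *incident* in either of two cases:

- its address is in $\mathcal A$ and it is not fresh;
- its target is the child of an earlier port with address in $\mathcal A$.

An incident newly spoils at most two ports of $\mathcal A$. Spoiling all of them thus takes at least $\nu/2$ incidents.

Each target is uniform among $W$ pairs, given the past. The conditional probabilities $\chi_1,\chi_2,\dots$ of incidents therefore satisfy

$$\sum_k\chi_k\le\nu\,\frac{4qs}W+2qs\,\frac\nu W=\nu\chi,\qquad\chi:=6\cdot2^{-14}s^{-4}.$$

If $I_k$ counts the incidents among the first $k$ ports, then $\chi^{-I_k}\exp(-\sum_{j\le k}\chi_j/\chi)$ is a supermartingale. Hence at least $\nu/2$ incidents occur with probability at most $(e\sqrt\chi)^\nu$. Since $8s^2e\sqrt\chi<1/2$,

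$$\Pr(\text{bad})\le\sum_{\nu\ge2}(8s^2)^{\nu-1}(e\sqrt\chi)^\nu\le1/32. \tag{10}$$

*Step 3: other transcripts are uninformative.* Fix a transcript that is not bad. Its *core* is the set of pairs reached from $\pi_*$ through unexposed ports, including $\pi_*$ itself. Each core pair has at most one exposed port. Each core pair other than $\pi_*$ is the target of exactly one revealed port, and $\pi_*$ is the target of none. In particular, exposed ports and ports of non-core pairs have their targets outside the core.

Given all keys, the probability of the transcript is a constant times a product over the opened pairs. A pair in layer 0 contributes the indicator of its observed key. A higher pair $\pi$ contributes

$$\prod_{c=0}^1\mu_{c\oplus K_\pi}\big((n_{cj}\oplus K_{\pi_{cj}})_{j\le s}\big),$$

where $\pi_{cj}$ and $n_{cj}$ are the target and name shown at port $j$ of its cell named $c$.

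Fix the keys outside the core. The factors of non-core pairs are then constants. Since the core is a tree, we can sum out its keys from the bottom. This leaves a function $\varphi_\pi$ of the key at each core pair $\pi$. It is constant if $\pi$ is unopened, and an indicator if $\pi$ is opened in layer 0. Otherwise

$$\varphi_\pi(K)=\prod_{c=0}^1\sum_z\mu_{c\oplus K}(z)\prod_j\varphi_{cj}(z_j\oplus n_{cj}).$$

Here $\varphi_{cj}$ is the function of the child if the port is unexposed, and the indicator of the fixed key if it is exposed.

Let $a$ be the sum of the biases of the core children of $\pi$. There is at most one exposed port, so Proposition 2 gives

$$\alpha(\varphi_\pi)\le\min\{1,\ \delta^2(a^2+2a)\}\le a/M.$$

The last inequality is clear for $a\ge M$. For $a\le M$ it follows from $M(M+2)\le(M+1)^2$. At most $q$ pairs of layer 0 are opened, so $\alpha(\varphi_{\pi_*})\le qM^{-d}=1/8$.

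Let $\Pr_b$ be the probability of the transcript given $K_{\pi_*}=b$. Summing over the keys outside the core gives $|\Pr_1-\Pr_0|\le(\Pr_1+\Pr_0)/8$. With (10), the probability of a correct guess is at most

$$\tfrac12+\tfrac14\sum_{\text{transcripts}}|{\Pr}_1-{\Pr}_0|\le\tfrac12+\tfrac1{16}+\tfrac1{64}=\tfrac{37}{64}.\qquad■$$

**Proof of Theorem 1.** There are at most $4(d+1)Ws+\Lambda G+2$ modes. This is at most $s^7M^d$, because $G\le M^d$ and $s\ge\max\{2^{14}(d+1),\,3H+2\}$. Taking $u=0$ in (7) gives $v_i\le\Lambda G+H+1$. Hence $\|P_i\|=1+2v_i\le3\Lambda G=9H2^{8d}$.

Let $v$ belong to the top of the cell named 0 in $\pi_*$, whose type is $K=K_{\pi_*}$. By Proposition 1, Markov's inequality and (9), with probability at least $15/16$,

$$v\le3\Lambda2^{3d+4}\ \text{ if }K=0,\qquad v\ge\Lambda2^{5d-4}\ \text{ if }K=1. \tag{11}$$

The reference mode has value $\Lambda2^{4d}$, so

$$\Psi_o(x_0,u)=2+2u^2+\tfrac12v(1+u)^2+\tfrac12\Lambda2^{4d}(1-u)^2.$$

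Assume (11).

- If $K=0$, the control $u=1$ costs at most $\Lambda2^{3d+7}$, while every $u\le0$ costs more than $\Lambda2^{4d-1}$.
- If $K=1$, the control $u=-1$ costs at most $\Lambda2^{4d+2}$, while every $u\ge0$ costs more than $\Lambda2^{5d-5}$.

So the sign of a $2^{d-8}$-optimal control determines $K$. The off-diagonal entry of $S_o$ is $(v-\Lambda2^{4d})/2$. It has modulus greater than 1, and its sign determines $K$. Finally, the optimal cost is at most $\Lambda2^{3d+7}$ if $K=0$ and at least $\Lambda2^{4d}$ if $K=1$.

An algorithm for a), b) or c) would therefore guess $K$ with probability at least $\frac23\cdot\frac{15}{16}=\frac{40}{64}$. This contradicts Proposition 3. ■

**Proof of Corollary 1.** a) Take $M=\lceil(\log N)^{1/4}\rceil$ and $d=\lfloor(\log N-(\log N)^{3/5})/\log M\rfloor$. Then $h=O((\log N)^{1/2}(\log\log N)^2)$, so $2^{7h}M^d\le N$ for large $N$. Add copies of $\omega_0$ to obtain exactly $N$ modes. Since $d\le4\log N/\log\log N$, we have $9H2^{8d}\le N^{33/\log\log N}$. Also

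$$M^d/8\ge N2^{-(\log N)^{3/5}}/(8M)\ge N2^{-(\log N)^{2/3}}.$$

b) Take $d=\lfloor(\log\kappa)/17\rfloor$ and $M=2^{4d}$. For large $\kappa$, $9H2^{8d}=O(dl^22^{16d})$ is at most $\kappa$, and $M^d/8=2^{4d^2-3}\ge\kappa^{(\log\kappa)/75}$. ■

For Theorem 2 we carry out one step of policy iteration at a single mode, using particle splitting [11].

**Proposition 4** *Consider a system in $\mathcal M(n,\kappa)$ with $n\le\kappa$, and let $\eta=2^{-12m}\le\kappa^{-40}$ for an integer $m$. Suppose a routine returns, at any mode $j$, a symmetric matrix within $\beta=2\kappa\eta^{3/4}$ of $S_j$, except with probability $\eta^5$. Then any $S_i$ can be estimated within $\eta$, with probability at least $0.9$, using at most $\eta^{-4}$ calls and $\eta^{-4}$ runs of the routine.*

**Proof.** First replace every failed answer of the routine by the true matrix. A *particle* is a mode $i$ with a unit vector $x$. To process it, draw $j$ from row $i$, run the routine at $j$, and form $\hat F$ as in Lemma 1. Pay $x'(Q_j+\hat F'R_j\hat F)x\ge1$ and put $y=(A_j+B_j\hat F)x$. Replace the particle by copies of $(j,y/\|y\|)$. Their number is $\|y\|^2$, rounded up or down at random so as to preserve the mean.

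Start from one particle $(i,x)$ and process particles one at a time until extinction, at step $\tau$. Let $V_k$ be the amount paid in $k$ steps, plus the sum of $\tilde x'S_j\tilde x$ over the living particles $(j,\tilde x)$. By Lemma 1, the increments of $V_k$ have conditional mean in $[0,b]$, where $b=4\kappa\beta^2\le1/2$. Their modulus is at most $3\kappa$. Hence

$$E(\tau\wedge k)\le EV_{\tau\wedge k}\le\kappa+bE(\tau\wedge k),$$

so $E\tau\le2\kappa$.

The total payment therefore differs from $x'S_ix$ by a martingale term of variance at most $18\kappa^3$ and a nonnegative term of mean at most $2\kappa b$. The average of $\eta^{-3}$ independent runs has mean absolute error at most $37\kappa^4\eta^{3/2}$.

Apply this to the coordinate vectors and their normalized pairwise sums, and polarize. The resulting matrix has mean error at most $74\kappa^6\eta^{3/2}\le\eta/200$. The expected number of steps is at most $2\kappa^3\eta^{-3}$.

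Now stop after $\eta^{-4}$ steps and use the actual routine. The total probability of failure is at most $1/200+2\kappa^3\eta+\eta<0.1$. ■

**Proof of Theorem 2.** a) We use the relation between conductances and random walks [5]. Pass to the relaxed system with $t=2\kappa^3/\varepsilon$, which changes $S_i$ by at most $\varepsilon/2$. Put $g_j=U_j+1/t$ and $a_j=A_j^2/g_j$. Then (5) becomes

$$P_j^t=Q_j+a_j(1-w_j),\qquad w_j=(1+g_jS_j^t)^{-1}. \tag{12}$$

From $P^t_j\le\kappa$ and $S^t_j\ge1$ we get $A_j^2\le\kappa(1+g_j)$, so $a_j\le2\kappa t$. Thus $1/g_i+Q_j+a_j\le X:=4\kappa t$.

Define a random procedure $\mathrm{Coin}(i)$. It draws $j$ from row $i$ and then takes at most one of three actions:

- with probability $1/(g_iX)$, it returns 1;
- with probability $Q_j/X$, it returns 0;
- with probability $a_j/X$, it runs $\mathrm{Coin}(j)$ and returns 0 if that run does.

If it has not returned, it starts again.

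Each draw ends the whole recursion with probability at least $1/X$, so the expected number of calls is at most $X$. The probabilities $\tilde w_i$ of returning 1 satisfy

$$\tilde w_i^{-1}=1+g_i\sum_jp_{ij}\big(Q_j+a_j(1-\tilde w_j)\big).$$

By (12) and uniqueness for the CARE, $\tilde w=w$. So $Q_j+a_j(1-\mathrm{Coin}(j))$, with $j$ drawn from row $i$, is an unbiased estimate of $S_i^t$ with values in $[0,X]$.

Average $\lceil40X^2/\varepsilon^2\rceil$ copies, stopping if the number of calls exceeds $10(X+1)$ times the number of copies. By Chebyshev's and Markov's inequalities, the error is at most $\varepsilon/2$ with probability at least $0.8$. The number of calls is $O(X^3/\varepsilon^2)=O(\kappa^{12}\varepsilon^{-5})$.

b) We use predictor–corrector continuation in $t$. Let $\eta=2^{-12m}$ be the largest such number not exceeding $\min\{\kappa^{-40},\varepsilon/2\}$. For each $t$ we build an estimator of $S^t_i$ with error $\eta$ and success probability $0.9$.

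If $t\le\eta/(2\kappa)$, average $\eta^{-3}$ samples of $\bar P_j^t$, with $j$ drawn from row $i$. This suffices by Lemma 2b) and Chebyshev's inequality.

For larger $t$, define a routine as follows. Run the estimator at each $t_j$ of Lemma 2c) $1/\eta$ times and take entrywise medians. By Hoeffding's inequality, all these medians have error at most $n\eta\le\kappa\eta$, except with probability $(m+1)e^{-0.32/\eta}\le\eta^5$. Their combination with weights $c_j$ then differs from $S_i^t$ by at most

$$8^m\kappa\eta+\kappa2^{-9m}=2\kappa\eta^{3/4}.$$

Proposition 4 turns this routine into the required estimator at $t$.

Each level of the recursion multiplies $t$ by at most $1-2^{-13}$, and the number of calls by at most $\eta^{-6}$. Starting from $t=\kappa^3/\eta$, there are $O(\ln(1/\eta))$ levels. By Lemma 2a), the final error is at most $2\eta\le\varepsilon$. ■

**Remark 2** *If all $B_i=0$, Proposition 4 needs no routine. So for $n\le\kappa$, a given gain whose cost matrices are at most $\kappa I$ can be evaluated at one mode with polynomially many calls in $\kappa/\varepsilon$. The zero gain in Theorem 1 is such a gain. The difficulty there lies in optimizing the gain.*

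## 5 Numerical Example

The constants in (6) are large, and Corollary 1 is asymptotic. The basic mechanism can nevertheless be checked by hand.

Take an arithmetic mode with two harmonic children. Give two of its four grandchildren the value $v=10$ and the other two the value $v=1000$. Make this mode the successor of $o$ of sign $+1$, and give the reference mode the value 100. Equation (7) yields the following.

| Values below the two harmonic modes | $v$ under the zero gain | Optimal $v$ | Optimal $u(0)$ at $(o,x_0)$ |
|---|---|---|---|
| $(10,10)$ and $(1000,1000)$ | 507 | 507 | $-0.666$ |
| $(10,1000)$ and $(10,1000)$ | 507 | 23.72 | $+0.597$ |

The two systems have the same cost under the zero gain, but their optimal controls have opposite signs. They differ only in whether the values vary at the arithmetic or the harmonic level. The laws $\mu_1$ and $\mu_0$ spread this difference over $T$ small steps.

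## 6 Conclusion

We have shown that no Monte Carlo method, $TD(\lambda)$ or otherwise, can in the worst case save more than a factor $N^{o(1)}$ over visiting every mode when one optimal gain is wanted. This holds for a fixed two-dimensional plant with identity weights, a Riccati solution of norm $N^{o(1)}$, and nilpotent moment operators. For unrestricted $N$, a 2-optimal control needs polynomially many calls in $\kappa$ in dimension one, and $\kappa^{\Theta(\log\kappa)}$ calls in dimension two.

We have not determined the smallest $\kappa$ at which $N^{1-o(1)}$ calls become necessary in dimension two. By Theorem 2 and Corollary 1, it lies between $\exp(c\sqrt{\log N})$, for some $c>0$, and $N^{33/\log\log N}$.

## References

[1] D. Beaver, S. Micali, and P. Rogaway. The round complexity of secure protocols. *Proc. STOC*, 503–513, 1990.

[2] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

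[3] O.L.V. Costa and J.C.C. Aya. Monte Carlo $TD(\lambda)$-methods for the optimal control of discrete-time Markovian jump linear systems. *Automatica*, 38:217–225, 2002.

[4] O.L.V. Costa and R.P. Marques. Maximal and stabilizing hermitian solutions for discrete-time coupled algebraic Riccati equations. *Mathematics of Control, Signals and Systems*, 12(2):167–195, 1999.

[5] P.G. Doyle and J.L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[6] Z. Du, Y. Sattar, D. Ataee Tarzanagh, L. Balzano, S. Oymak, and N. Ozay. Certainty equivalent quadratic control for Markov jump systems. arXiv:2105.12358, 2021.

[7] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *Proc. NeurIPS*, 2019.

[8] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automatic Control*, 16:382–384, 1971.

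[9] J.P. Jansch-Porto, B. Hu, and G. Dullerud. Policy learning of MDPs with mixed continuous/discrete variables: a case study on model-free control of Markovian jump systems. arXiv:2006.03116, 2020.

[10] S. Jeffery and S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 1:26, 2017.

[11] H. Kahn and T.E. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12:27–30, 1951.

[12] M. Kearns, Y. Mansour, and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[13] B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

[14] B. Vöcking. How asymmetry helps load balancing. *J. ACM*, 50(4):568–589, 2003.

[15] B. Zhan, S. Kimmel, and A. Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. *Proc. ITCS*, 2012. arXiv:1101.0796.
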